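# Nearly Tight Subtraction-Free Lower Bounds for High-Dimensional $L_\infty$ Closest Pair and Dominance Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closest pair among $n$ points in $\mathbb R^d$ under $L_\infty$ can be found by brute force in $O(n^2d)$ time. For $d=n^r$, Gold and Sharir gave polynomially faster algorithms, based on dominance products and fast matrix multiplication. We prove unconditional lower bounds, in restricted models, that show how far these algorithms can be improved.

We show that, for every fixed $r>0$, monotone real circuits need $n^{2-o(1)}d$ gates to decide whether a close pair exists, on a monotone family of instances with coordinates in $\{-1,0,1\}$. The same bound holds for the negation of Orthogonal Vectors, where the best previous monotone circuit bound was $\Omega(n^{2-\varepsilon})$. For $d=n$, it follows that every monotone reduction to matrix multiplication costs $n^{\omega-o(1)}$.

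We also consider reporting all close pairs by *block schemes*. These combine, without subtraction, matrix products whose rows and columns are indexed by points, and must remain correct when coordinates are masked. We determine their optimal cost up to a factor of $O(\log^2 n)$, for every range of integer coordinates. For large ranges it is the dominance product bound of Gold and Sharir. For a wider class of schemes, which permits cancellation, we prove a lower bound of $\Omega(dn^{3/2}/\sqrt{\log n})$ even when the products are evaluated for free.

**Keywords:** Closest Pair, Dominance Product, Monotone Circuits, Orthogonal Vectors

## 1 Introduction

The classical algorithms for finding the closest pair in a set of points have running times that grow exponentially with the dimension. When the dimension $d$ is polynomial in the number $n$ of points, the benchmark is the brute-force bound $O(n^2d)$. We study the following problems in this range.

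- **Closest Pair Decision:** Given $n$ points in $\mathbb R^d$ and $\delta>0$, decide whether two of them are *close*, that is, at $L_\infty$ distance at most $\delta$.
- **All Close Pairs:** Given the same input, report every close pair.
- **Dominance Product:** For every two input points $p,q$, count the coordinates $k$ with $p[k]\le q[k]$.

Indyk et al. [12] were the first to beat brute force under $L_\infty$ for $d=n$. Gold and Sharir [10] reduced All Close Pairs to one dominance product, of the points and their translates by $(\delta,\dots,\delta)$. They then found the closest pair with $O(\log n)$ such calls. Extending algorithms of Matoušek [14] and Yuster [25], they compute the dominance product by multiplying an $n\times dK$ matrix by a $dK\times n$ matrix and doing $O(n^2d/K)$ further operations, where $K$ is a parameter. For integer coordinates in $[-M,M]$ they also give an algorithm that costs about $M$ times as much as one $n\times d\times n$ product.

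Much less is known about lower bounds. David, Karthik and Laekhanukit [8] showed that $L_\infty$ closest pair needs $n^{2-o(1)}$ time under the Orthogonal Vectors Hypothesis. Kane and Williams [13] proved unconditional bounds for Orthogonal Vectors on formulas and branching programs. Recently, Choudhury, Limaye, Sreenivasaiah and Srinivasan [6] improved the formula bound to $\Omega(n^2d)$. They also proved an $\Omega(n^{2-\varepsilon})$ bound for monotone circuits when $d\ge c(\varepsilon)\log n$. See [6, 7] for constant-depth circuits.

This monotone circuit bound does not grow with $d$, and for $d=n$ it is below the input size. Paterson [18] and Mehlhorn and Galil [15] showed that monotone circuits need $n^2d$ gates to compute *all* the entries of a Boolean matrix product, but the decision problem asks for only one bit.

For the dominance product, Sheffield, Vassilevska Williams and Xi [22] gave a conditional lower bound. They also proved barriers for reductions that have to work for every triangle relation. Abboud et al. [1] gave conditional evidence that the related dense–sparse decomposition for sparse matrix multiplication is optimal.

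Our lower bounds rest on two ideas. The first is to run Razborov's approximation method [21, 3] with an auxiliary variable for each pair of points, whose meaning changes as the circuit is processed. The second is that an efficient use of matrix products would let us predict many coordinates of a random point set from a short description.

### 1.1 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ denotes the binary logarithm. Throughout, $r>0$ is fixed, $d=\lceil n^r\rceil$, and $n$ is sufficiently large. Hidden constants may depend on $r$.

Let $\mathrm{MM}(a,b,c)$ be the tensor rank, over $\mathbb R$, of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Thus $\mathrm{MM}(n,n^\rho,n)=n^{\omega(1,\rho,1)+o(1)}$, and $\omega=\omega(1,1,1)$. We use the following standard facts (see [4, Chapters 14 and 15]):

$$\mathrm{MM}(a,b,c)\ge\max\{ab,\ bc,\ ac,\ (abc)^{\omega/3}\},\tag{1}$$

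$$\mathrm{MM}(a',b',c')\le\lceil a'/a\rceil\,\lceil b'/b\rceil\,\lceil c'/c\rceil\,\mathrm{MM}(a,b,c).\tag{2}$$

**The point sets.** A *configuration with range $M$* consists of two arrays $\alpha,\beta\in[M]^{n\times d}$. Given *masks* $u,v\in\{0,1\}^{n\times d}$, define red points $p_1,\dots,p_n$ and blue points $q_1,\dots,q_n$ by

$$p_i[k]=u_{ik}\,\alpha_{ik},\qquad q_j[k]=-v_{jk}\,(M+1-\beta_{jk}),\qquad k\in[d].$$

To keep points of the same color apart, as in [8], we append two blocks of $\lceil\log n\rceil$ fixed coordinates. In the first block, $p_i$ has entries $\pm M$ given by the binary digits of $i-1$, and the blue points have zeros. The second block is symmetric.

All coordinates are integers in $[-M,M]$. Put $\delta=M$. Two points of the same color are at distance $2M$. The number of coordinates in which $p_i$ and $q_j$ differ by more than $\delta$ is

$$F_{ij}(u,v)=\sum_{k:\ \alpha_{ik}\ge\beta_{jk}}u_{ik}v_{jk}.$$

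So the close pairs are exactly the pairs $(p_i,q_j)$ with $F_{ij}=0$. The dominance product entry of $p_i$ and $q_j+(\delta,\dots,\delta)$ equals the dimension minus $F_{ij}$.

For $M=1$ we have $p_i[k]=u_{ik}$ and $q_j[k]=-v_{jk}$. The closest pair is then at distance $1+\mathrm{Int}(u,v)$, where

$$\mathrm{Int}(u,v)=\bigwedge_{i,j\in[n]}\ \bigvee_{k\in[d]}(u_{ik}\wedge v_{jk}).$$

This monotone function is the negation of Orthogonal Vectors.

**Monotone real circuits.** In a *monotone real circuit* [19, 11], each gate applies an arbitrary nondecreasing function $\mathbb R^2\to\mathbb R$ to inputs or earlier gates. Examples are AND, OR, minimum, maximum, addition, thresholding, and multiplication of nonnegative numbers. Negated inputs are not available. The circuit need only be correct on $0/1$ inputs.

**Block schemes.** A *block scheme* for a configuration consists of any number of matrix products $Z=XY$, together with outputs $R_{ij}$, subject to the following rules.

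- In each product, the rows of $X$ are indexed by a set $I\subseteq[n]$ of red points, and the columns of $Y$ by a set $J\subseteq[n]$ of blue points.
- Each entry $X[i,\ell]$ is a nonnegative linear form in $u_{i1},\dots,u_{id}$. Each entry $Y[\ell,j]$ is a nonnegative linear form in $v_{j1},\dots,v_{jd}$.
- The output $R_{ij}$ is a nonnegative linear combination of the entries $Z[i,j]$ of the products.

The *cost* of the scheme is the sum of $\mathrm{MM}(a,b,c)$ over the shapes $a\times b\times c$ of its products. Checking one triple $(i,j,k)$ directly is a $1\times1\times1$ product, of cost 1. The scheme is *valid* if, for all masks and all $i,j$,

$$R_{ij}(u,v)=0\iff F_{ij}(u,v)=0.\tag{3}$$

Thus a valid scheme solves All Close Pairs. In particular, a scheme that computes the dominance counts $F_{ij}$ is valid.

A scheme may depend on the configuration in any way, at no cost. The masks prevent it from simply storing the answer. This follows the arithmetic model of range searching (see [5]), where the geometry is fixed and the weights vary.

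### 1.2 Our Results

Our main result is that brute force is essentially optimal for monotone computation, even for the decision problem.

**Theorem 1.** *Every monotone real circuit that computes $\mathrm{Int}(u,v)$, and thereby solves Closest Pair Decision on the above instances with $M=1$, has at least $n^2d/2^{O(\log^{4/5}n)}$ gates.*

Theorem 1 improves the monotone bound of [6] by a factor of $d$ in polynomial dimension, and extends it to real gates. The definition of $\mathrm{Int}$ gives a circuit of size $O(n^2d)$, so the theorem is tight up to a factor of $n^{o(1)}$.

Gold and Sharir obtain the exponent $\omega$ for $d=n$ and constant $M$. No monotone reduction to matrix multiplication improves on this.

**Corollary 2.** *Let $d=n$. Allow a monotone real circuit to contain also gates that multiply nonnegative matrices. Charge $\mathrm{MM}(a,b,c)$ for such a gate of shape $a\times b\times c$, and 1 for any other gate. Then the minimum cost of computing $\mathrm{Int}$ is $n^{\omega\pm o(1)}$.*

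For larger coordinates, define

$$\Phi(n,d,M)=\min\Bigl\{\mathrm{MM}(n,dM,n),\ \min_{K\in[n]}\bigl(\mathrm{MM}(n,dK,n)+n^2d/K\bigr)\Bigr\}.$$

**Theorem 3.** *For every $M\ge1$, every configuration with range $M$ has a valid block scheme of cost $O(\Phi(n,d,M))$. For some configuration with range $M$, every valid block scheme has cost $\Omega(\Phi(n,d,M)/\log^2n)$.*

The second term of $\Phi$ is the expression that Gold and Sharir optimize. Hence block schemes cannot improve their exponent for any $r$, whatever the values of $\omega(1,\rho,1)$ are. The first term shows that, for All Close Pairs, the factor $M$ in their integer bound can be moved inside the rectangular product. Block schemes give no further polynomial gain.

The recent bounds $\omega\le9/4$ [17] and $\omega(1,\rho,1)\le1+\rho+1/(4\rho)$ for $\rho\ge1/2$ [23] give $\Phi(n,n,n)\le n^{(13-\sqrt7)/4+o(1)}=O(n^{2.589})$. Matching lower bounds on the multiplication exponents have been announced (see [24]). They would make $(13-\sqrt7)/4$ the exact exponent of block schemes for $d=M=n$. Our proofs do not use these values.

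Finally, we drop both the block structure and the ban on subtraction. A *general scheme*, defined in Section 3.1, works over any field with a fixed set of polynomially many coefficients. Its left factors are arbitrary functions of $u$, and have $L$ entries in total. Its right factors and outputs are given by linear forms, with $W$ terms in total.

**Theorem 4.** *For every $M\in[n]$ there is a configuration with range $M$ for which every valid general scheme satisfies*

$$L=\Omega(ndM)\qquad\text{or}\qquad L\cdot W=\Omega(n^3d^2/\log n).$$

*In particular, $L+W=\Omega\bigl(nd\cdot\min\{M,\sqrt{n/\log n}\}\bigr)$.*

The algorithm of [10] attains $L\cdot W=O(n^3d^2)$ for every $K\le\min\{n,d\}$.

None of these results is a time lower bound for unrestricted algorithms, and Theorems 3 and 4 concern All Close Pairs rather than the one-bit decision problem. Our schemes do not capture methods that modify the recursion inside a matrix multiplication algorithm, such as those recently developed for shortest paths [2] and min–max products [24].

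## 2 $L_\infty$ Closest Pair

We use the same types of random test inputs as Choudhury et al. [6]. Positive inputs have independent bits. A negative input has one complementary pair of rows $u_i,v_j$, and ones everywhere else.

The approximation method keeps a short DNF for each gate by repeatedly replacing a sunflower by its core. The difficulty is that the terms $u_{ik}v_{jk}$, for fixed $i,j$, form a sunflower with an empty core. Replacing them by the constant 1 errs on a $1/n^2$ fraction of the negative inputs, which limits the usual count to $n^2$ gates. We therefore attach a common auxiliary variable $h_{ij}$ to these terms. We remove it only after the circuit has dealt with $d^{1-o(1)}$ different coordinates of the pair.

Recall that a *sunflower* is a family of distinct sets in which every two members have the same intersection $C$, called the *core*. The sets $t\setminus C$, for members $t$, are its *petals*.

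**Lemma 5** (Erdős and Rado [9]). *Every family of more than $\ell!\,(P-1)^\ell$ distinct sets of size $\ell$ contains a sunflower with $P$ members.*

**Parameters.** Put

$$\lambda=\log(n^2d),\qquad m=\lceil\lambda^{1/5}\rceil,\qquad w=m^2,\qquad P=\lceil2^w\lambda^2\rceil,\qquad N=(2wP)^w,$$

$$\theta=2^{-2\lambda^{4/5}}N^{-2},\qquad \eta=\sqrt{3\ln n/d},\qquad \kappa=\theta/\eta^2.$$

Both $N$ and $1/\theta$ are $2^{O(\lambda^{4/5})}$. Since $\eta=n^{-r/2+o(1)}$, we have $m\eta\le\theta$.

Suppose that a monotone real circuit computes $\mathrm{Int}$ with $s$ gates, where

$$s\le\frac{n^2\kappa}{(wN)^2}.\tag{4}$$

The right-hand side is $n^2d/2^{O(\log^{4/5}n)}$, so it suffices to derive a contradiction. Note that $s\le n^2d=2^\lambda$.

**The approximators.** Introduce a variable $h_{ij}$ for each $(i,j)\in[n]^2$. A *term* is a set of variables of the kinds $u$, $v$ and $h$. It is *true* under an assignment if all its variables are 1.

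A *list* is a finite set of terms, including the empty term, each carrying a real *value*. Under an assignment, the list *evaluates* to the largest value of a true term. Whenever an operation produces two equal terms, we keep only one, with the larger value. This does not affect the evaluation.

We also maintain a set $T_{ij}\subseteq[d]$ for each pair, initially empty. The pair is *light* as long as $|T_{ij}|\le\kappa$, and *heavy* afterwards.

The list of an input variable $x$ consists of $\emptyset$ with value 0 and $\{x\}$ with value 1. We process the gates in topological order, ending with the output. The list of a gate $g=\varphi(g_1,g_2)$ is built in five steps.

1. **Combine.** For every term $t_1$ of $g_1$ and $t_2$ of $g_2$, with values $z_1,z_2$, form the term $t_1\cup t_2$ with value $\varphi(z_1,z_2)$.
2. **Mark.** For every term $t$ and every $(i,j,k)$ with $u_{ik},v_{jk}\in t$, insert $k$ into $T_{ij}$ and insert $h_{ij}$ into $t$.
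3. **Erase.** Delete from these terms all variables $h_{ij}$ of pairs that are now heavy.
4. **Trim.** Discard all terms with more than $w$ variables.
5. **Pluck.** As long as some $P$ terms of equal size form a sunflower, take a member of least value and replace it by the core, keeping that value.

The construction depends only on the circuit. Each pluck decreases the total size of the terms, so Step 5 terminates. By Lemma 5, the resulting list has at most $(w+1)(wP)^w\le N$ terms. Consequently, at each gate, Step 1 creates at most $N^2$ terms, and Step 5 makes at most $wN^2$ plucks.

Since $\varphi$ is nondecreasing, the list produced by Step 1 evaluates exactly to $\varphi$ applied to the evaluations of the two earlier lists.

**Observation 6.** *Some pair remains light throughout the construction.*

Indeed, a term created in Step 1 has at most $2w$ variables, so it causes at most $w^2$ insertions into the sets $T_{ij}$. By (4), at the end we have $\sum_{i,j}|T_{ij}|\le sN^2w^2\le n^2\kappa$.

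Let $z_0$ be the value of the empty term in the list of the output gate. We bound $z_0$ from both sides.

**Lemma 7.** $z_0\le0$.

*Proof.* Fix a pair $(i,j)$ that remains light, and define a random assignment as follows. Set $h_{ij}=0$. Independently for each $k\in[d]$, set $(u_{ik},v_{jk})$ to $(1,0)$ or $(0,1)$ with equal probability. Set all remaining variables, including the other auxiliary ones, to 1. Then $\mathrm{Int}(u,v)=0$ always.

Say that a pluck *errs* if its core is true but all $P$ members of its sunflower are false. We bound the probability that a given pluck errs.

After Step 2, every term that contains both $u_{ik}$ and $v_{jk}$, for some $k$, also contains $h_{ij}$. Step 3 preserves this property because $(i,j)$ is light. Step 4 clearly preserves it, and so does Step 5, because a core is an intersection of terms.

If the core $C$ contains $h_{ij}$, it is false and the pluck does not err. Otherwise at most one member contains $h_{ij}$, and we consider $P-1$ members that do not. None of them contains both $u_{ik}$ and $v_{jk}$ for any $k$.

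Say that a set of variables *uses* $k$ if it contains $u_{ik}$ or $v_{jk}$. No coordinate is used by both $C$ and one of these $P-1$ petals, since that member would then contain both variables. Each petal uses at most $w$ coordinates. As the petals are disjoint, each coordinate is used by at most two of them.

We can therefore greedily choose at least $(P-1)/(w+1)$ petals that use pairwise disjoint sets of coordinates. Each is true with probability at least $2^{-w}$, independently of the others and of $C$. The pluck thus errs with probability at most

$$\exp\Bigl(-\frac{P-1}{(w+1)2^w}\Bigr)\le\exp(-\lambda^{3/2}),$$

where we used $w=O(\lambda^{2/5})$. There are at most $swN^2=2^{O(\lambda)}$ plucks in all. Hence we can fix an assignment for which none errs.

Under this assignment, every list evaluates to at most the value of its gate. This holds for the inputs, and Step 1 preserves it by monotonicity. Steps 2 and 4 cannot increase the evaluation. Step 3 deletes only variables that equal 1. A pluck whose core is false changes nothing. If its core is true, then some member was already true, and the value of that member is at least the value given to the core.

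The output gate has value 0 and the empty term is true, so $z_0\le0$. ∎

For the other direction, let every $u_{ik}$ and $v_{jk}$ be 1 independently with probability $\eta$. At each moment of the construction, interpret the auxiliary variables by

$$h_{ij}=\bigvee_{k\in T_{ij}}(u_{ik}\wedge v_{jk}),$$

using the *current* set $T_{ij}$. These sets only grow, so a true term stays true, and the evaluation of a finished list never decreases.

**Lemma 8.** *Fix a moment of the construction, and a nonempty term $t$ whose auxiliary variables all belong to pairs that are light at that moment. Then $t$ is true with probability at most $\theta$. If $|t|>w$, this probability is at most $(2\theta)^m$.*

*Proof.* An input variable is 1 with probability $\eta\le\theta$. The auxiliary variable of a light pair is 1 with probability at most $\kappa\eta^2=\theta$. This proves the first claim.

Let $|t|>w=m^2$. If $t$ has at least $m$ input variables, it is true with probability at most $\eta^m$. Otherwise it has more than $\binom m2$ auxiliary variables. View them as edges of a bipartite graph on the red and blue points. A graph whose spanning forest has $f$ edges has at most $\binom{f+1}2$ edges, so our graph contains a forest with $m$ edges.

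Order the edges of this forest as $(i_1,j_1),\dots,(i_m,j_m)$, so that each has an endpoint that lies on no earlier edge. If $t$ is true, then there are $k_\ell\in T_{i_\ell j_\ell}$ with $u_{i_\ell k_\ell}=v_{j_\ell k_\ell}=1$ for all $\ell\in[m]$. We take a union bound over the sequences $k_1,\dots,k_m$.

Given $k_1,\dots,k_{\ell-1}$, one of the two variables for edge $\ell$ has not appeared before, because of its new endpoint. The other has not appeared either, unless $k_\ell\in\{k_1,\dots,k_{\ell-1}\}$. Summing over $k_\ell$ thus contributes a factor of at most $\kappa\eta^2+m\eta\le2\theta$. ∎

**Lemma 9.** $z_0\ge1$.

*Proof.* Consider three bad events.

- $\mathrm{Int}(u,v)=0$. This has probability at most $n^2e^{-\eta^2d}=1/n$.
- Some term is true at the moment when Step 4 discards it. Because of Step 3, Lemma 8 applies to every such term. Since $m\lambda^{4/5}\ge\lambda$, the probability is at most $sN^2(2\theta)^m\le2^{m-\lambda}$.
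- Some nonempty term of the output list is true at the end. The output is processed last, so Lemma 8 applies to these terms too. The probability is at most $N\theta$.

All three probabilities tend to 0. Fix an input that avoids the three events.

On this input, every list, once built, evaluates to at least the value of its gate. This holds for the inputs, and Step 1 preserves it. In Step 2, a true term that receives $h_{ij}$ contains $u_{ik}$ and $v_{jk}$ for some $k$ that is now in $T_{ij}$, so it stays true. Steps 3 and 5 only replace terms by subsets. Step 4 discards only false terms.

The output list therefore evaluates to at least 1. Its only true term is the empty one, so $z_0\ge1$. ∎

Lemmas 7 and 9 contradict each other. Hence (4) is false, which proves Theorem 1.

For $d=n$, the function $\mathrm{Int}$ tests whether a Boolean matrix product is the all-ones matrix. It also tests whether a graph has diameter at most 2. To see this, take three cliques, on the red points, the coordinates and the blue points, and add the edges specified by $u$ and $v$. Both tests thus require monotone real circuits of size $n^{3-o(1)}$.

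### 2.1 Circuits with Matrix Products

*Proof of Corollary 2.* One $n\times n\times n$ product and $O(n^2)$ ordinary gates compute $\mathrm{Int}$, which gives the upper bound.

For the lower bound, give a product gate of shape $a\times b\times c$ the *volume* $V=abc$, and give an ordinary gate volume 1. A gate of volume $V$ can be replaced by at most $2V$ monotone binary gates. By Theorem 1, $\sum V\ge n^{3-o(1)}$. By (1), and since $\omega\le3$, the cost is at least

$$\sum V^{\omega/3}\ge\Bigl(\sum V\Bigr)^{\omega/3}\ge n^{\omega-o(1)}.\qquad∎$$

## 3 Dominance Products

We first express the known algorithms as block schemes, and then prove the matching lower bound.

**Lemma 10** (after [14, 25, 10]). *Every configuration with range $M$ has a block scheme of cost $O(\Phi(n,d,M))$ with $R_{ij}=F_{ij}$ for all $i,j$.*

*Proof.* For the first term of $\Phi$, use one product with inner indices $(k,z)\in[d]\times[M]$. Put $X[i,(k,z)]=u_{ik}$ if $\alpha_{ik}\ge z$, and $Y[(k,z),j]=v_{jk}$ if $\beta_{jk}=z$. All other entries are zero.

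For the second term, fix $K\in[n]$. For each $k$, sort the $2n$ numbers $\alpha_{ik},\beta_{jk}$ in increasing order, placing blue before red in case of ties. Cut the order into $K$ buckets of size at most $\lceil2n/K\rceil$. Put $X[i,(k,z)]=u_{ik}$ if $\alpha_{ik}$ lies in a bucket after the $z$-th, and $Y[(k,z),j]=v_{jk}$ if $\beta_{jk}$ lies in the $z$-th bucket.

This $n\times dK\times n$ product yields all monomials of $F_{ij}$ whose two numbers lie in different buckets. Each of the $O(n^2d/K)$ remaining monomials is computed by a $1\times1\times1$ product. ∎

**A random configuration.** Fix $K\in[n]$, and choose all entries of $\alpha$ and $\beta$ independently and uniformly from $[K]$. Call a triple $(i,j,k)$ *tight* if $\alpha_{ik}=\beta_{jk}$. A *guess* is a triple $(i,k,z)\in[n]\times[d]\times[K]$, and it is *correct* if $\alpha_{ik}=z$.

A *record* will describe part of a product. It consists of:

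- sets $I,J'\subseteq[n]$ and an integer $b$;
- a set $U\subseteq I\times J'$;
- a partial map $\chi:[b]\times J'\to[d]$.

We fix a binary encoding of records with $O((|I|+b)\,|J'|\log n)$ bits, where $J'$ is nonempty.

Together with $\beta$, a record determines a set $\Lambda$ of guesses. For each $(i,\ell)\in I\times[b]$, call $j\in J'$ a *candidate* if $(i,j)\in U$ and $\chi(\ell,j)$ is defined. If there are candidates, take the first one that maximizes $\beta_{j,\chi(\ell,j)}$, and put $\bigl(i,\chi(\ell,j),\beta_{j,\chi(\ell,j)}\bigr)$ in $\Lambda$. Note that $|\Lambda|\le|I|\cdot\min\{b,dK\}$.

**Lemma 11.** *There is a configuration with range $K$ that has the following properties.*

*(i) It has at least $n^2d/(2K)$ tight triples.*

*(ii) For all $J'\subseteq[n]$ with $|J'|\le K$, all $S\subseteq[d]$, and all $f:S\to[K]$, only $O((|J'|+|S|)\log n)$ pairs $(j,k)\in J'\times S$ satisfy $\beta_{jk}=f(k)$.*

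*(iii) For every record of $B$ bits, its set $\Lambda$ contains at most $2|\Lambda|/K+5B$ correct guesses.*

*Proof.* The events that different triples are tight are pairwise independent, and each has probability $1/K$. By Chebyshev's inequality, (i) fails with probability at most $4K/(n^2d)=o(1)$.

If $Q$ is a sum of independent $0/1$ variables and $\mathbb E\,Q=\mu$, then $\mathbb E\,2^Q\le e^\mu\le2^{2\mu}$. Hence

$$\Pr[Q\ge2\mu+x]\le2^{-x}.\tag{5}$$

In (ii), the count has mean $|J'||S|/K\le|S|$. There are at most $(n+dK)^\sigma$ choices of $(J',S,f)$ with $|J'|+|S|=\sigma$. Apply (5) with $x=\sigma(\log(n+dK)+4)$. Then (ii) fails with probability at most $\sum_{\sigma\ge1}16^{-\sigma}=1/15$.

For (iii), condition on $\beta$, so that each record has a fixed set $\Lambda$. Its number of correct guesses is a sum of independent indicators, one for each $(i,k)$, with total mean $|\Lambda|/K$. There are at most $2^B$ records of $B$ bits. Apply (5) with $x=5B$. Then (iii) also fails with probability at most $1/15$. ∎

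Fix such a configuration and a valid block scheme for it. Evaluating (3) on masks $u,v$ with a single 1 each shows that $R_{ij}$ has exactly the same monomials as $F_{ij}$.

Say that a product $Z$ is *used* at $(i,j)$ if $Z[i,j]$ has a positive coefficient in $R_{ij}$. It *covers* $(i,j,k)$ if, in addition, $Z[i,j]$ contains the monomial $u_{ik}v_{jk}$. Every tight triple is covered by some product.

**Lemma 12.** *Consider a product of shape $a\times b\times c$ in the scheme, and put $b'=\min\{b,dK\}$. The number of tight triples it covers is*

$$O\Bigl(\Bigl(ab+bc+ac+\frac{ab'c}{K^2}\Bigr)\log^2n\Bigr).$$

*Proof.* Let the product be $Z=XY$, with row set $I$ and column set $J$. Split $J$ into $\lceil c/K\rceil$ nonempty groups of size at most $K$, and consider one group $J'$.

Form the record in which $U$ is the set of pairs in $I\times J'$ at which $Z$ is used. Whenever $Y[\ell,j]\ne0$, let $\chi(\ell,j)$ be the coordinate of some variable that occurs in $Y[\ell,j]$. Otherwise leave $\chi(\ell,j)$ undefined.

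Suppose that $Z$ covers a tight triple $(i,j,k)$ with $j\in J'$. We claim that $(i,k,\alpha_{ik})\in\Lambda$. There is an index $\ell$ such that $u_{ik}$ occurs in $X[i,\ell]$ and $v_{jk}$ occurs in $Y[\ell,j]$. Let $j'$ be any candidate for $(i,\ell)$. Since nothing cancels, $R_{ij'}$ contains the monomial $u_{ik}v_{j',\chi(\ell,j')}$. Validity forces

$$\chi(\ell,j')=k\qquad\text{and}\qquad\beta_{j'k}\le\alpha_{ik}.$$

The point $j$ is itself a candidate, and it attains equality. So the guess made for $(i,\ell)$ is $(i,k,\alpha_{ik})$, as claimed.

For $i\in I$, let $S_i$ be the set of all $k$ such that $Z$ covers a tight triple $(i,j,k)$ with $j\in J'$. By the claim and property (iii),

$$\sum_{i\in I}|S_i|=O\bigl(ab'/K+(a+b)|J'|\log n\bigr).$$

Now apply (ii) to $J'$ and each $S_i$, with $f(k)=\alpha_{ik}$. The number of covered tight triples with $j\in J'$ is

$$\sum_{i\in I}O\bigl((|J'|+|S_i|)\log n\bigr)=O\bigl((ab'/K+(a+b)|J'|)\log^2n\bigr).$$

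Summing over the at most $c/K+1$ groups proves the lemma. ∎

*Proof of Theorem 3.* The upper bound is Lemma 10. For the lower bound, write $A(K)=\mathrm{MM}(n,dK,n)$ and $E(K)=n^2d/K$.

Consider a product as in Lemma 12. Since $a,c\le n$ and $b'\le dK$, inequality (2) gives

$$A(K)\le\frac{8n^2dK}{ab'c}\,\mathrm{MM}(a,b,c),\qquad\text{that is,}\qquad\frac{ab'c}{K^2}\le\frac{8E(K)}{A(K)}\,\mathrm{MM}(a,b,c).$$

By (1) and Lemma 12, the product covers $O\bigl((1+E(K)/A(K))\log^2n\bigr)$ tight triples per unit of cost. There are at least $E(K)/2$ tight triples. So every valid block scheme for this configuration costs

$$\Omega\bigl(\min\{A(K),E(K)\}/\log^2n\bigr).\tag{6}$$

It remains to choose $K\le\min\{M,n\}$; a configuration with range $K$ then also has range $M$. Let $K_0$ be the largest $K\in[n]$ with $A(K)\le E(K)$. It exists and is less than $n$, since $A(1)\le n^2d=E(1)$ and $A(n)\ge n^2d>E(n)$.

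If $M\le K_0$, take $K=M$. The minimum in (6) is then $A(M)\ge\Phi(n,d,M)$.

Otherwise take $K=K_0$. By (2) and the maximality of $K_0$, the minimum is

$$A(K_0)\ge\tfrac12A(K_0+1)\ge\tfrac14\bigl(A(K_0+1)+E(K_0+1)\bigr)\ge\tfrac14\Phi(n,d,M).\qquad∎$$

### 3.1 General Schemes with Cancellation

Fix a field $\mathbb F$ and a set $\Gamma\subseteq\mathbb F$ of $n^{O(1)}$ coefficients, such as the integers of $O(\log n)$ bits. Both are fixed before the configuration is chosen. Hidden constants may now also depend on the exponent in the bound on $|\Gamma|$.

A *general scheme* consists of any number of matrix products over $\mathbb F$, of any shapes, together with outputs $R_{ij}$.

- Each entry of a left factor is an arbitrary function of the whole mask $u$.
- Each entry of a right factor is a linear form in the whole mask $v$, with coefficients in $\Gamma$.
- Each output $R_{ij}$ is a linear form in arbitrary entries of the products, with coefficients in $\Gamma$.

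Validity is again defined by (3). Let $L$ be the total number of entries of the left factors, and let $W$ be the total number of terms in all the linear forms. We charge nothing for computing the left factors or for multiplying.

Over $\mathbb R$, the bucket scheme of Lemma 10 becomes a general scheme if we handle each bucket by one outer product. For $K\le\min\{n,d\}$ it has $L=O(ndK)$ and $W=O(n^2d/K)$, so $L\cdot W=O(n^3d^2)$.

For a single coordinate, a similar tradeoff between rank and sparsity is given by the rigidity of the triangular matrix, determined by Pudlák and Vavřín [20]. Here the products may mix coordinates, and every output has its own coefficients. We combine a dimension bound with a counting argument in the style of Nečiporuk [16].

*Proof of Theorem 4.* Decreasing $M$ by at most a factor of two, assume that it is a power of two. Let $\beta_{jk}=\beta_j$ for all $k$, where $\beta_j\in[M]$ is congruent to $j$ modulo $M$. Choose $\alpha$ uniformly from $[M]^{n\times d}$.

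We need only consider schemes with $L,W\le n^3d^2$ in which no right factor has an identically zero column. In such a scheme, the address of any matrix entry takes $O(\log n)$ bits.

**The subspace of a set of blue points.** Assign to the blue point $j$ all terms of the right factors that involve some $v_{jk}$, and all terms of the outputs $R_{1j},\dots,R_{nj}$. Each term is assigned to exactly one point.

The *transcript* of a set $J$ of blue points lists $J$ and the $W_J$ terms assigned to its points, with their addresses and coefficients. It takes $O((|J|+W_J)\log n)$ bits.

Let $e_{jk}$ denote the mask whose only 1 is at position $(j,k)$, and consider the vectors

$$y(u)=\bigl(R_{ij}(u,e_{jk})\bigr)_{(i,j,k)\in[n]\times J\times[d]}.$$

Each component of $y(u)$ is a linear form in the entries of the left factors, and the transcript determines this form. Hence all the vectors $y(u)$ lie in a subspace $V$ that depends only on the transcript, and $\dim V\le L$.

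By validity, the support of $y(e_{ik})$ is exactly

$$\{(i,j,k): j\in J,\ \beta_j\le\alpha_{ik}\}.\tag{7}$$

For $J=\{1\}$, these $nd$ supports are nonempty and disjoint. So every valid scheme has $L\ge nd$.

**Ladders.** Let $K$ be a power of two with $4\le K\le M$, and put $\sigma=M/K$. A *ladder* is a set of $K$ blue points whose values are $x,x+\sigma,\dots,x+(K-1)\sigma$, for some $x\in[\sigma]$. The first $M\lfloor n/M\rfloor$ blue points split into at least $n/(2K)$ disjoint ladders.

Fix a transcript of a ladder $J$ whose subspace has $\dim V\le ndK/4$. We bound the number of arrays $\alpha$ for which it can come from a valid scheme.

Order the positions $(i,j,k)$ by decreasing $\beta_j$, breaking ties in a fixed way. Call a position *leading* if it is the first nonzero position of some vector in $V$. By Gaussian elimination, there are exactly $\dim V$ leading positions. Let $t_{ik}$ be the number of those of the form $(i,\cdot,k)$.

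If $\alpha_{ik}\ge x$, then (7) shows that the first nonzero position of $y(e_{ik})$ is $(i,j,k)$, where $\beta_j\le\alpha_{ik}<\beta_j+\sigma$. Fewer than $\sigma$ values lie below $x$. The transcript therefore leaves at most $(t_{ik}+1)\sigma$ possibilities for $\alpha_{ik}$. By the inequality of arithmetic and geometric means, the number of possible arrays is at most

$$\prod_{i,k}(t_{ik}+1)\sigma\le\bigl((K/4+1)\sigma\bigr)^{nd}\le(M/2)^{nd}.$$

This is a $2^{-nd}$ fraction of all arrays.

**Counting transcripts.** Suppose that a valid scheme satisfies

$$L\le\frac{ndK}4\qquad\text{and}\qquad W\le\frac{\varepsilon n^2d}{K\log n},\tag{8}$$

where $\varepsilon>0$ is a sufficiently small constant. One of the disjoint ladders then has $W_J\le2\varepsilon nd/\log n$. Since $K\log n=o(nd)$, its transcript has at most $nd/2$ bits.

There are fewer than $2^{nd/2+1}$ such transcripts, and at most $\log n$ choices of $K$. So the probability that $\alpha$ admits a valid scheme satisfying (8), for some $K$, is at most $2^{1-nd/2}\log n<1$. Fix an array $\alpha$ that admits none.

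Finally, take any valid scheme for this configuration with $L\le ndM/4$. Let $K$ be the least power of two that is at least $4L/(nd)$. Then $4\le K\le M$ and $K<8L/(nd)$. The first inequality of (8) holds, so the second fails, and

$$W>\frac{\varepsilon n^2d}{K\log n}>\frac{\varepsilon n^3d^2}{8L\log n}.$$

This proves the first assertion of the theorem. The second follows from $L+W\ge2\sqrt{LW}$. ∎
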